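\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pr}[thm]{Proposition}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}

\begin{center}
\textbf{ON MULTIPLIER RULES AT ALMOST EVERY PARAMETER}

\textbf{IN VECTOR OPTIMIZATION VIA GRAPHICAL REGULARITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} We study when graphical regularity of a parametric constraint system, which is automatic for right-hand side perturbations, yields Lagrange multipliers at all local weak solutions for almost every parameter. For two criteria, and either one parameter or finitely many perturbed inequalities, $C^{1,1}$ data suffice in every separable Banach space, although Sard's theorem fails there. For three criteria there is a polynomial counterexample in Hilbert space. For $n$ variables and $3\le k<n$ criteria, the required smoothness is $(n+k)/2$ up to an error of at most two, whereas Sard's theorem requires $n$. In all other cases we find the exact threshold.}

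\bigskip

\noindent{\small\textbf{Keywords:} graphical regularity $\cdot$ vector optimization $\cdot$ Lagrange multipliers $\cdot$ Morse--Sard theorem}

\bigskip

\noindent{\small\textbf{Mathematics Subject Classification (2020):} 90C29 $\cdot$ 90C31 $\cdot$ 49J53 $\cdot$ 58K05}

\section{Introduction and motivation}

Durea and Strugariu \cite{DS} distinguish two regularity properties of a parametric constraint system. Metric regularity gives multipliers when the parameter is fixed. Graphical regularity gives multipliers when the parameter is itself a decision variable. The second property is much easier to secure, and we ask when it already gives the first conclusion for almost every parameter. The answer turns out to depend on the number of criteria.

\bigskip

Let $X$ be a separable Banach space and $P=\R^m$. Products carry the sum norm, $B(x,\rho)$ is an open ball and $d(x,A)$ is the distance to a set. The space $\R^k$ is ordered by a closed convex pointed cone $K$ with nonempty interior and dual cone $K^*$. We write $z\le z'$ if $z'-z\in K$, and $z<z'$ if $z'-z\in\operatorname{int}K$. Given $C^1$ maps $g:X\times P\to\R^k$ and $F:X\times P\to\R^q$, consider
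\[
(P_p):\quad\min_x\ g(x,p)\ \text{ subject to }\ 0\in H(x,p):=F(x,p)+\R^q_+ .
\]
Equations are included as pairs of inequalities. Let $S(p)$ be the feasible set. A point $\bar x\in S(p)$ is a local weak solution if no $x\in S(p)$ near $\bar x$ satisfies $g(x,p)<g(\bar x,p)$. Metric regularity means that
\begin{equation}
d(x,S(p))\le\kappa\,d(0,H(x,p))\label{mr}
\end{equation}
for some $\kappa$ and all $x$ near $\bar x$. At a local weak solution it leads to the multiplier rule (compare \cite[Theorem 4.2]{DS}): there are $z^*\in K^*\setminus\{0\}$ and $y^*\in\R^q_+$ with
\begin{equation}
z^*\circ g'_x(\bar x,p)+y^*\circ F'_x(\bar x,p)=0,\qquad y^*(F(\bar x,p))=0.\label{kkt}
\end{equation}
Graphical regularity means that, for all $(x,p)$ near the reference point,
\begin{equation}
d((p,x),\Gr S)\le\kappa\,d((x,p,0),\Gr H).\label{gr}
\end{equation}
It holds for every system $\varphi(x)\le a$, $h(x)=b$ with $p=(a,b)$, because feasibility can be restored by moving $p$.

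\begin{df}
A pair $(\bar x,p)$ is abnormal if $\bar x$ is a local weak solution of $(P_p)$, inequality (\ref{gr}) holds around $(\bar x,p)$, and (\ref{kkt}) has no solution. We denote by $E$ the set of parameters of abnormal pairs.
\end{df}

For instance, minimizing $x$ subject to $x^2\le p$ gives $E=\{0\}$. We want to know when $E$ is Lebesgue null.

Two approaches are known. For a scalar objective and perturbed inequalities, Clarke \cite{Cla} obtains multipliers almost everywhere, even for Lipschitz data, from the monotonicity of the value function. Spingarn and Rockafellar \cite{SR} use Sard's theorem to obtain a constraint qualification almost everywhere. This covers vector objectives, but needs $X=\R^n$ and, for inequalities, constraints of class $C^n$; see also \cite[Theorem 2.7]{BHP}. The second approach has been extended to tame data \cite{Iof,BHP}, to selections of smooth maps \cite{BDDR} and to essentially smooth maps between spaces of equal dimension \cite{Ha}. It is limited by the failure of Sard's theorem at low smoothness \cite{Whi} and in infinite dimensions \cite{Kup,LRT}. Our results hold beyond these limits.

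For $r\ge1$, let $\Lambda^r$ be the class of maps whose derivative of order $\lceil r\rceil-1$ is locally H\"older with exponent $r-\lceil r\rceil+1$. Thus $\Lambda^1$ consists of the locally Lipschitz maps, $\Lambda^2=C^{1,1}$, and $C^r\subset\Lambda^r$ for integer $r$.

\begin{thm}\label{T1}
(a) Let $m=1$. If $k=1$, or if $k=2$ and $F\in\Lambda^2$, then $E$ is null.

(b) There are a continuous linear map $g:\ell^2\to\R^3$ and a continuous quartic polynomial $\varphi:\ell^2\to\R$ such that $E\supset[-1,0]$ for the constraint $\varphi(x)\le p$ and $K=\R^3_+$.

(c) There are a continuous linear $g:\ell^2\to\R$ and a $C^\infty$ map $h:\ell^2\to\R^2$ such that, for the constraint $h(x)=p$, the set $E$ contains almost all of $[0,1]^2$.
\end{thm}

Part (a) extends to any finite number of independently perturbed inequalities (Theorem \ref{ineq}). In finite dimensions we can measure how much smoothness is needed. Say that $r$ is \emph{sufficient} for $(n,k,m)$ if $E$ is null whenever $X=\R^n$ and $g,F\in\Lambda^r$, for all $q$ and $K$.

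\begin{thm}\label{T2}
Let $n\ge2$ and $r>1$.

(a) Let $k\le2$. For $m=1$, $r$ is sufficient if and only if $r\ge k$. For $m\ge2$, $r$ is sufficient if and only if $r\ge\max\{k,n/2\}$.

(b) Let $3\le k<n$. Then $r$ is sufficient if $r\ge\min\{n,\lfloor(n+k)/2\rfloor+2\}$, and it is not sufficient if $r<\max\{k,(n+k-3)/2\}$.

(c) Let $k\ge n$. Then $r$ is sufficient if and only if $r\ge n$.
\end{thm}

So a threshold independent of the dimension exists exactly when $m=1$ and $k\le2$. The sufficiency of $r\ge n$ is essentially the classical Sard argument. We do not determine the exact threshold within the bounded interval given in (b).

Section 2 contains the analytic tools, in particular a fibred version of Morse's lemma on critical sets, which accounts for the factor $1/2$ in (b). Section 3 treats one parameter, Section 4 completes the positive results, and Section 5 gives the counterexamples.

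\section{Concepts and tools}

We use two known theorems. The first is due to Moreira \cite{Mor}, after Bates \cite{Ba1}; see also \cite[Theorem 1.1]{FKR}.

\begin{thm}\label{sard}
Let $O\subset\R^l$ be open, $r>1$ and $u\in\Lambda^r(O,\R^m)$. Let $\rho\le l$ be an integer with $0\le\rho<m$ and $\rho+(l-\rho)/r\le m$. Then $u(\{\operatorname{rank}u'\le\rho\})$ is null.
\end{thm}

The second is Whitney's extension theorem \cite[Chapter VI, Theorem 4]{Ste}.

\begin{thm}\label{whit}
Let $s\ge1$ be an integer and $A\subset\R^l$ be bounded. Let $T_a$, $a\in A$, be polynomials of degree less than $s$ with uniformly bounded coefficients. Suppose that $|T_a-T_b|\le C|a-b|^s$ on $B(a,|a-b|)$ for all $a,b\in A$. Then some $\tilde u\in\Lambda^s(\R^l)$ has $T_a$ as its Taylor polynomial of degree $s-1$ at every $a\in A$.
\end{thm}

The compatibility condition holds if there is a function $u$ with $|u(x)-T_a(x)|\le C|x-a|^s$ on balls of a fixed radius about the points $a\in A$. In that case $|\tilde u-u|=O(d(\cdot,A)^s)$ near $A$.

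To \emph{split} a set will mean to write it as a countable union and to treat each piece separately. By separability, splitting allows us to work in arbitrarily small neighborhoods.

The next lemma uses the decomposition method of Morse \cite{Mo} and the rough composition argument of Kneser and Glaeser \cite{Gla}. Its point is the exponent $2s-2$, obtained for functions with only $s$ derivatives. Points of $\R^k\times\R^l$, where $k,l\ge0$, are written $x=(z,y)$.

\begin{lm}\label{fib}
Let $O\subset\R^k\times\R^l$ be open and $A\subset O$. Let $\mathcal V$ and $\mathcal C$ be finite families of pairs $(u,s)$, where $s\ge1$ is an integer and $u\in\Lambda^s(O,\R)$. Suppose that $u=0$ on $A$ for the pairs in $\mathcal V$, and that $s\ge2$ and $u'=0$ on $A$ for the pairs in $\mathcal C$.

Then $A$ is a countable union of sets $A'$, each admitting $C,\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and $x_0,x_1\in A'$ satisfy
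\begin{equation}
|z_1-z_0|\le\delta^2,\qquad|y_1-y_0|\le\delta,\label{box}
\end{equation}
then there is a Lipschitz path $\gamma:[0,1]\to O\cap(\{z_0\}\times\R^l)$ of length at most $C\delta$, with $\gamma(0)=x_0$ and $|\gamma(1)-x_1|\le C\delta^2$, such that
\begin{align}
|u(\gamma(t))|&\le C\delta^s&&\text{for }(u,s)\in\mathcal V,\ t\in[0,1],\label{V}\\
|u(\gamma(1))-u(x_1)|&\le C\delta^{2s-2}&&\text{for }(u,s)\in\mathcal C.\label{C}
\end{align}
\end{lm}

\pf We use induction on $k+l$, the case $k+l=0$ being trivial. For a pair $(u,s)$ and $a\in A$, let $o$ be the least $j\in\{1,\dots,s-1\}$ with $u^{(j)}(a)\ne0$, and let $o=s$ if there is none. After splitting, $A$ is relatively compact in $O$ and $o$ depends only on the pair. Note that $o\ge2$ for pairs in $\mathcal C$. Put
\[
\sigma=\max\{s-o+1\mid(u,s)\in\mathcal V\cup\mathcal C\},
\]
with $\sigma=1$ if both families are empty. If $\sigma=1$, then $|u(x)-u(a)|\le C|x-a|^s$ for all pairs, all $a\in A$ and $x$ near $a$. The segment from $x_0$ to $(z_0,y_1)$ is then a suitable path. Assume from now on that $\sigma\ge2$.

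\emph{Choice of a hypersurface.} After splitting, some partial derivative $h$ of order $o-1$ of a function realizing $\sigma$ belongs to $\Lambda^\sigma$, vanishes on $A$, and satisfies one of the following:

(i) $\partial_vh\ne0$ on $A$, where $v$ is one of the coordinates of $y$;

(ii) $\partial_yh=0$ and $\partial_vh\ne0$ on $A$, where $v$ is one of the coordinates of $z$.

\noindent Write $x=(v,\tilde x)$, and let $\tilde A$ be the projection of $A$. By the implicit function theorem and a further splitting, $A=\psi(\tilde A)$, where $\psi(\tilde x)=(c(\tilde x),\tilde x)\in O$, $h\circ\psi=0$, and $c\in\Lambda^\sigma$ on a neighborhood of the closure of $\tilde A$. In case (ii) we have $\partial_yc=0$ on $\tilde A$.

\emph{The new families.} For each pair $(u,s)$ and $0\le j<o$, put $u_j=(\partial_v^ju)\circ\psi$. Fix $a\in\tilde A$. Let $T$ be the Taylor polynomial of degree $s-j-1$ of $\partial_v^ju$ at $\psi(a)$, and $\psi_a$ that of degree $\sigma-1$ of $\psi$ at $a$. The polynomial $T$ has no terms of degrees $1,\dots,o-j-1$. Hence, at distance $\rho$ from $a$ and uniformly in $a$,
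\[
u_j-T\circ\psi_a=O(\rho^{s-j})+O(\rho^{o-j-1}\rho^\sigma)=O(\rho^{s-j}),
\]
by the definition of $\sigma$. We truncate $T\circ\psi_a$ at degree $s-j-1$ and apply Theorem \ref{whit}. This gives $\tilde u_j\in\Lambda^{s-j}$ with
\begin{equation}
|\tilde u_j-u_j|=O(d(\cdot,\tilde A)^{s-j}).\label{appr}
\end{equation}
The function $\tilde u_j$ vanishes on $\tilde A$, except possibly when $(u,s)\in\mathcal C$ and $j=0$. Its derivative vanishes on $\tilde A$ when $j\le o-2$.

Let $\tilde{\mathcal C}$ consist of the pairs $(\tilde u_j,s-j)$ with $(u,s)\in\mathcal C$ and $j\le o-2$. Let $\tilde{\mathcal V}$ consist of all the other pairs $(\tilde u_j,s-j)$ and, in case (ii), of the pairs $(\partial_{y_i}c,\sigma-1)$. Apply the induction hypothesis to $\tilde A,\tilde{\mathcal V},\tilde{\mathcal C}$, and split $A$ accordingly. For $x_0,x_1$ in one piece satisfying (\ref{box}), let $\tilde\gamma$ be the path obtained for $\tilde x_0,\tilde x_1$.

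\emph{The path.} In case (i) put $\gamma=\psi\circ\tilde\gamma$. In case (ii) put $\gamma=(c(\tilde x_0),\tilde\gamma)$. In both cases $\gamma$ lies in $\{z_0\}\times\R^l$ and has the required length and endpoints, since $c$ is Lipschitz near $\tilde A$. Let $\eta(t)$ be the $v$-coordinate of $\gamma(t)$ minus $c(\tilde\gamma(t))$. In case (i), $\eta=0$. In case (ii), $\eta(0)=0$ and $\partial_yc=O(\delta^{\sigma-1})$ along $\tilde\gamma$, which has length $O(\delta)$ and moves only in $y$. Thus $\eta=O(\delta^\sigma)$ in both cases, and Taylor's formula gives
\begin{equation}
u(\gamma(t))=\sum_{j<o}u_j(\tilde\gamma(t))\frac{\eta(t)^j}{j!}+O(\delta^{o\sigma}).\label{tay}
\end{equation}

Let $(u,s)\in\mathcal V$. The induction hypothesis and (\ref{appr}) give $u_j(\tilde\gamma(t))=O(\delta^{s-j})$. Since $o\sigma\ge o+\sigma-1\ge s$, we obtain (\ref{V}).

Let $(u,s)\in\mathcal C$ and $t=1$. Here $d(\tilde\gamma(1),\tilde A)=O(\delta^2)$, so for $j\le o-2$ we have
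\[
u_j(\tilde\gamma(1))-u_j(\tilde x_1)=O(\delta^{2(s-j)-2}).
\]
Moreover $u_0(\tilde x_1)=u(x_1)$, $u_j(\tilde x_1)=0$ for $j\ge1$, and $\eta=O(\delta^2)$. These terms of (\ref{tay}) therefore sum to $u(x_1)+O(\delta^{2s-2})$. Put $\mu=s-o+1\le\sigma$. The term with $j=o-1$ and the remainder are both $O(\delta^{\mu+(o-1)\sigma})$, and
\[
\mu+(o-1)\sigma\ge2\mu+2(o-2)=2s-2.
\]
This proves (\ref{C}).\eop

We return to $(P_p)$ and fix some notation. Write $w=(x,p)$ and
\[
\pi(w)=p,\quad\Omega=\{w\mid F(w)\in-\R^q_+\},\quad\nu(w)=\max_iF_i(w)^+,\quad I(w)=\{i\mid F_i(w)=0\}.
\]
Fix $e\in\operatorname{int}K$. In the sequel $\R^k$ carries the norm with unit ball $\{-e\le z\le e\}$, so that $z\le\|z\|e$. Since $F$ is locally Lipschitz, $d((w,0),\Gr H)$ and $\nu(w)$ are comparable near any $\bar w\in\Omega$. So (\ref{gr}) holds around $\bar w$ if and only if, for some $\kappa$,
\begin{equation}
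\text{every }w\text{ near }\bar w\text{ admits }\tilde w\in\Omega\text{ with }\|\tilde w-w\|\le\kappa\nu(w).\label{eb}
\end{equation}
We then call $\bar w$ \emph{regular}.

A \emph{descent direction} at $w\in\Omega$ is a vector $D\in X\times\{0\}$ with $g'(w)D<0$ and $F_i'(w)D\le0$ for $i\in I(w)$. If there is none, we can separate $-\operatorname{int}K$ from the image under $g'_x(w)$ of the linearized feasible cone, and Farkas' lemma gives (\ref{kkt}). Hence every feasible point without multipliers has a descent direction.

\section{Graphically regular systems with one parameter}

In this section $m=1$. Let $A^+$ be the set of regular points $w\in\Omega$ which have a descent direction and satisfy, for all $w'$ near $w$,
\begin{equation}
w'\in\Omega,\ \ g(w')<g(w)\ \Longrightarrow\ \pi(w')\ge\pi(w).\label{side}
\end{equation}
Define $A^-$ by reversing the last inequality. The change $p\mapsto-p$ exchanges the two sets. The first result replaces the monotonicity of $S$, which we do not assume.

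\begin{pr}\label{oneside}
Every abnormal pair belongs to $A^+\cup A^-$.
\end{pr}

\pf Let $\bar w=(\bar x,\bar p)$ be abnormal, with a descent direction $D$ such that $g'(\bar w)D\le-2e$. Fix a small $\varepsilon>0$; the constants below do not depend on it. We work in a ball about $\bar w$ in which $g'$ and $F_i'$ differ from their values at $\bar w$ by at most $\varepsilon$, the inactive constraints stay negative, and both (\ref{eb}) and the optimality of $\bar x$ apply. In this ball, for $u=g$ or $u=F_i$ and $s\in[0,1]$,
\begin{equation}
\|u((1-s)a+sb)-(1-s)u(a)-su(b)\|\le2\varepsilon s(1-s)\|a-b\|.\label{aff}
\end{equation}
Put $\Omega^\pm=\{w\in\Omega\mid\pm(\pi(w)-\bar p)\ge0\}$.

We claim that for $a\in\Omega^-$ and $b\in\Omega^+$ close to $\bar w$ there is $c\in\Omega$ with $\pi(c)=\bar p$ and $\|c-a\|\le2\|a-b\|$. Indeed, if $\kappa\varepsilon\le1/3$, then (\ref{aff}) and (\ref{eb}) give a point of $\Omega$ within $\|a-b\|/6$ of $(a+b)/2$. Replacing $a$ or $b$ by it, we get a pair in $\Omega^-\times\Omega^+$ at distance at most $\frac23\|a-b\|$. The iterates converge to the desired $c$.

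Suppose that $\bar w\notin A^+\cup A^-$. Then there are $w^\pm\in\Omega$ arbitrarily close to $\bar w$ with $g(w^\pm)<g(\bar w)$ and $\pi(w^-)<\bar p<\pi(w^+)$. Put
\[
t(s)=s(1-s)\|w^+-w^-\|,\qquad\gamma(s)=(1-s)w^-+sw^++t(s)D.
\]
By (\ref{aff}) and (\ref{eb}), for small $\varepsilon$,
\[
d(\gamma(s),\Omega)\le C\varepsilon t(s),\qquad g(\gamma(s))\le g(\bar w)-t(s)e.
\]
The two sets $\{s\mid d(\gamma(s),\Omega^\pm)\le C\varepsilon t(s)\}$ are closed, nonempty and cover $[0,1]$. So they share a point $s$, and $0<s<1$ because $\pi(w^\pm)\ne\bar p$. Choose $a\in\Omega^-$ and $b\in\Omega^+$ within $2C\varepsilon t(s)$ of $\gamma(s)$. The claim gives $c\in\Omega$ with $\pi(c)=\bar p$ and $\|c-\gamma(s)\|\le10C\varepsilon t(s)$. For small $\varepsilon$ we get $g(c)<g(\bar w)$, contradicting optimality.\eop

It remains to measure $\pi(A^+)$. We split $A^+$ into sets $A$, called \emph{uniform}, on which $I(w)=I$ is constant and for which there is an integer $N$ with the following properties. Every $w\in A$ has a descent direction $D_w$ with $\|D_w\|\le N$, and on $B(w,1/N)$:

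(i) (\ref{eb}) holds with $\kappa=N$, (\ref{side}) holds, and $F_i<0$ for $i\notin I$;

(ii) $g'(\cdot)D_w\le-e$;

(iii) $g$ and the $F_i$ are $N$-Lipschitz, and so are the $F_i'$ if $F\in\Lambda^2$.

\noindent We may take the diameter of $A$ as small as we wish in terms of $N$.

Let $w\in A$ and $\|v-w\|<1/(N+N^3)$. Applying (\ref{side}) to a point $\tilde v\in\Omega$ with $\|\tilde v-v\|\le N\nu(v)$, we obtain
\begin{equation}
g(v)+N^2\nu(v)e<g(w)\ \Longrightarrow\ \pi(w)\le\pi(v)+N\nu(v).\label{comp}
\end{equation}

This comparison transfers the problem from $X$ to the space of criteria. The use of a quadratic estimate at the end of the argument is familiar from the study of critical values of distance functions \cite{Fer}.

\begin{thm}\label{two}
If $k=1$, or if $k=2$ and $F\in\Lambda^2$, then $\pi(A^+)$ is null.
\end{thm}

\pf Let $A$ be uniform and of small diameter, and let $w,w'\in A$. For small $t>0$, the point $v=w'+tD_{w'}$ satisfies $\pi(v)=\pi(w')$ and $g(v)\le g(w')-te$. By (\ref{comp}),
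\begin{equation}
\pi(w)-\pi(w')\le N\nu(v)\quad\text{if }t>2\|g(w)-g(w')\|\text{ and }N^2\nu(v)\le t/2.\label{step}
\end{equation}

Let $k=2$ and $F\in\Lambda^2$. Then $\nu(v)\le N^3t^2$. Letting $t\downarrow2\|g(w)-g(w')\|$ and exchanging the two points, we get
\[
|\pi(w)-\pi(w')|\le4N^4\|g(w)-g(w')\|^2\qquad(w,w'\in A).
\]
So $\pi=u\circ g$ on $A$, for a function $u$ on $g(A)\subset\R^2$. By Theorem \ref{whit} with constant polynomials, $u$ extends to a function in $\Lambda^2(\R^2)$ whose derivative vanishes on $g(A)$. Theorem \ref{sard} shows that $\pi(A)=u(g(A))$ is null.

Let $k=1$, and fix $0<\varepsilon<1/(2N^2)$. The sets
\[
A_j=\{w\in A\mid\nu(w+tD_w)\le\varepsilon t\text{ for }0<t\le1/j\}
\]
increase to $A$. By (\ref{step}), $|\pi(w)-\pi(w')|\le2N\varepsilon\|g(w)-g(w')\|$ whenever $w,w'\in A_j$ and $\|g(w)-g(w')\|<1/(2j)$. Cutting the smallest interval containing $g(A)$ into short intervals, we bound the outer measure of $\pi(A_j)$ by $2N\varepsilon\operatorname{diam}g(A)$. Now let $j\to\infty$ and then $\varepsilon\to0$.\eop

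For more criteria we combine (\ref{comp}) with Lemma \ref{fib}.

\begin{thm}\label{half}
Let $X=\R^n$ and $g,F\in\Lambda^r$ with $r>1$. If $r\ge n$, then $\pi(A^+)$ is null. If $r$ is an integer, then $\pi(A^+)$ has Hausdorff dimension at most
\[
\frac{n+k}{2r-2}.
\]
\end{thm}

\pf Let $A$ be uniform. We first show that, for $w\in A$,
\begin{equation}
F_i'(w)T=0\text{ for all }i\in I\ \Longrightarrow\ \pi(T)=0.\label{crit}
\end{equation}
Otherwise, adding a small multiple of $T$ to $D_w$ gives $D'$ with $g'(w)D'<0$, $\pi(D')<0$ and $F_i'(w)D'\le0$ for $i\in I$. By (\ref{eb}), $\Omega$ contains points $w+tD'+o(t)$, which contradicts (\ref{side}).

Split $A$ so that one set $J\subset I$ indexes a basis of the span of $\{F_i'(w)\}_{i\in I}$ for all $w\in A$. By (\ref{crit}), $J\ne\emptyset$. After splitting again, $A\subset\Psi(O)$, where $O\subset\R^l$ is open, $l=n+1-|J|\le n$, and $\Psi\in\Lambda^r$ parametrizes a piece of the manifold $\{F_i=0,\ i\in J\}$. The functions $\pi\circ\Psi$ and $F_i\circ\Psi$, $i\in I$, have zero derivative on $\Psi^{-1}(A)$. Theorem \ref{sard} now gives the first assertion.

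Let $r\ge2$ be an integer. We need a field of descent directions. Split $A$ so that $I_0=\{i\in I\mid F_i'(w)D_w=0\}$ is constant, and so that for one set $J_0\subset I_0$ the functionals $\pi$ and $F_i'(w)$, $i\in J_0$, form a basis of the span of $\pi$ and $\{F_i'(w)\}_{i\in I_0}$. Given $\bar w\in A$, let $D(v)$ be the orthogonal projection of $D_{\bar w}$ onto
\[
\ker\pi\cap\bigcap_{i\in J_0}\ker F_i'(v).
\]
Then $D(\bar w)=D_{\bar w}$. On a small ball $V$ about $\bar w$ we have $D\in\Lambda^{r-1}$ and
\[
g'(v')D(v)\le-e/2,\qquad F_i'(v)D(v)<0\quad(i\in I\setminus I_0;\ v,v'\in V).
\]
The functions $h_i(v)=F_i'(v)D(v)$, $i\in I_0$, belong to $\Lambda^{r-1}$ and vanish on $A\cap V$. After splitting, we may assume that $A\subset\Psi(O)\subset V$.

Apply Lemma \ref{fib} to the set $\{(g(\Psi(y)),y)\mid\Psi(y)\in A\}\subset\R^k\times O$. Let $\mathcal V$ consist of the components of $g(\Psi(y))-z$, with $s=r$, and the functions $h_i\circ\Psi$, with $s=r-1$. Let $\mathcal C$ consist of $\pi\circ\Psi$ and $F_i\circ\Psi$, $i\in I$, with $s=r$. Let $A'$ be one of the resulting pieces, which we may take relatively compact.

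Take two points of $A'$ satisfying (\ref{box}) and put $w_0=\Psi(y_0)$, $w_1=\Psi(y_1)$. Write $\gamma(1)=(z_0,y)$ and $v=\Psi(y)$. Then $\|v-w_0\|\le C\delta$ and
\[
\|g(v)-g(w_0)\|\le C\delta^r,\qquad|h_i(v)|\le C\delta^{r-1},\qquad\nu(v)+|\pi(v)-\pi(w_1)|\le C\delta^{2r-2}.
\]
Hence, with a larger $C$, the point $v'=v+\delta^{r-1}D(v)$ satisfies
\[
\pi(v')=\pi(v),\qquad\nu(v')\le C\delta^{2r-2},\qquad g(v')\le g(w_0)+(C\delta^r-\tfrac12\delta^{r-1})e.
\]
For small $\delta$, (\ref{comp}) applies to $v'$ and $w_0$. Together with symmetry, it gives
\[
|\pi(w_0)-\pi(w_1)|=O(\delta^{2r-2}).
\]

Cover the $y$-projection of $A'$ by $O(\delta^{-n})$ sets of diameter $\delta$. Over each of them $z=g(\Psi(y))$ ranges in a set of diameter $O(\delta)$, which is covered by $O(\delta^{-k})$ sets of diameter $\delta^2$. The parameters coming from $A'$ thus lie in $O(\delta^{-n-k})$ intervals of length $O(\delta^{2r-2})$. The dimension bound follows.\eop

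\section{Applications}

Proposition \ref{oneside} and Theorem \ref{two} prove Theorem \ref{T1}(a). We pass to several parameters by Fubini's theorem. For this we use that projections of Borel subsets of $X\times P$ are analytic, hence Lebesgue measurable. The first application has no regularity assumption.

\begin{thm}\label{ineq}
Let $X$ be a separable Banach space, and let $g:X\to\R^k$ and $\varphi:X\to\R^q$ be $C^1$. Suppose that $k=1$, or that $k=2$ and $\varphi\in\Lambda^2$. Then, for almost every $a\in\R^q$, every local weak solution of
\[
\min g(x)\ \text{ subject to }\ \varphi_i(x)\le a_i,\quad i=1,\dots,q,
\]
satisfies the multiplier rule.
\end{thm}

\pf Let $W$ be the set of feasible pairs $(x,a)$ without multipliers such that, for some integer $j$, no $x'\in B(x,1/j)$ satisfies $g(x')<g(x)$ and $\varphi_i(x')<a_i$ for all $i$. It contains all local weak solutions without multipliers. For fixed $j$ the last condition is closed. So is the solvability of (\ref{kkt}) with $z^*(e)=1$ and $\|y^*\|\le j$. Thus $W$ is Borel, and its projection on $\R^q$ is measurable.

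On each line $a=a_0+p(1,\dots,1)$ we get a one-parameter system whose feasible points are all regular. The points of $W$ over this line belong to its set $A^+$. By Theorem \ref{two}, the projection of $W$ meets the line in a null set. Fubini's theorem concludes the proof.\eop

The case $k=1$ is a version of Clarke's result \cite{Cla}; the new case is $k=2$. For general systems we treat the points of corank one separately from the others. Corank one also plays a special role in Rifford's work \cite{Rif} on abnormal sub-Riemannian minimizers.

\medskip

\noindent\textbf{Proof of sufficiency in Theorem \ref{T2}.} For $m=1$, use Proposition \ref{oneside} with Theorems \ref{two} and \ref{half}. Note that the integer $r_0=\lfloor(n+k)/2\rfloor+2$ satisfies $2r_0-2>n+k$.

Let $m\ge2$. In each case $r\ge n/2$, and $r$ is sufficient for $(n,k,1)$. For an abnormal pair $w$ put
\[
T(w)=\bigcap_{i\in I(w)}\ker F_i'(w),\qquad\rho(w)=\dim\pi(T(w)).
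\]
Consider first the pairs with $\rho(w)\le m-2$. After splitting, $\rho$ is constant and these pairs lie on a $\Lambda^r$ manifold $\{F_i=0,\ i\in J\}$ of some dimension $l$, with tangent space $T(w)$ at each of them. We have $l-\rho=\dim(T(w)\cap\ker\pi)\le n$, so $\rho+(l-\rho)/r\le m$. By Theorem \ref{sard} their parameters form a null set.

If $\rho(w)\ge m-1$, there is an index $j$ such that the map $\hat\pi$, obtained from $\pi$ by omitting $p_j$, sends $T(w)$ onto $\R^{m-1}$. Let $W_j$ be the set of these abnormal pairs. We claim that $w\in W_j$ is regular for the one-parameter system on the slice $\Sigma=\{v\mid\hat\pi(v)=\hat\pi(w)\}$.

Let $R:\R^{m-1}\to T(w)$ be a linear right inverse of $\hat\pi$. For $v\in\Sigma$ near $w$, take $\tilde v$ from (\ref{eb}) and put $v_1=\tilde v-R\hat\pi(\tilde v-v)\in\Sigma$. Then $\|v_1-v\|\le C\nu(v)$. Since $F_i'(w)R=0$ for active $i$ and $F'$ is continuous, $\nu(v_1)\le\nu(v)/2$ when $v$ is close to $w$. Iteration gives a point of $\Omega\cap\Sigma$ within $2C\nu(v)$ of $v$, which proves the claim.

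By the case $m=1$, the set $\pi(W_j)$ meets every line parallel to the $j$th axis in a null set. It remains to see that $W_j$ is Borel. Regular points form a relatively open subset of $\Omega$. The rank condition and the solvability of (\ref{kkt}) are Borel conditions. Finally, weak optimality within a given radius fails on the projection of a $\sigma$-compact set. Hence $\pi(W_j)$ is null by Fubini's theorem.\eop

\section{Sharpness of the assumptions}

Here $K=\R^k_+$. All constraints have the form $\varphi(x)\le p$ or $h(x)=p$, so (\ref{gr}) holds everywhere. We begin with a modification of Kupka's function \cite{Kup} whose critical points become weak solutions.

\medskip

\noindent\textbf{Proof of Theorem \ref{T1}(b).} Index the coordinates of $\ell^2$ by $i\in\{1,2,3\}$ and $j\ge1$, and put $t_{ij}=jx_{ij}$. Let $\lambda(t)=3t^2-2t^3$ and $\mu(t)=t^2(1-t)^2$. For a sequence $t=(t_j)$ of at most linear growth, set
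\[
G(t)=\sum_j(2/5)^jt_j,\qquad\Phi(t)=\sum_j\big(30\cdot2^{-j}\mu(t_j)-8^{-j}\lambda(t_j)\big).
\]
Define $g_i(x)=G(t_{i\cdot})$ and $\varphi(x)=\sum_i2^{i-1}\Phi(t_{i\cdot})$. The coefficients are summable, so $g$ and $\varphi$ are continuous. Every choice $t_{ij}=\omega_{ij}\in\{0,1\}$ gives a critical point of $\varphi$ in $\ell^2$. The values
\[
-\sum_j8^{-j}(\omega_{1j}+2\omega_{2j}+4\omega_{3j})
\]
at these points fill $[-1,0]$. There are no multipliers there, because $g$ is onto. These points are weak solutions once we show that, for every binary sequence $\omega$,
\[
G(t)<G(\omega)\ \Longrightarrow\ \Phi(t)>\Phi(\omega).
\]

Let $\omega'_j\in\{0,1\}$ be nearest to $t_j$, and put $\Delta=\sum_j2^{-j}\mu(t_j)$. We have $|\lambda(t_j)-\omega'_j|\le8\mu(t_j)$ and $(t_j-\omega_j')^2\le4\mu(t_j)$. With the Cauchy--Schwarz inequality, this gives
\[
\Phi(t)\ge\Phi(\omega')+22\Delta,\qquad|G(t)-G(\omega')|^2\le2\Delta.
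\]
If $\omega'=\omega$, then $\Delta>0$ and we are done. Otherwise let $j$ be the first index where they differ. If $\omega_j'<\omega_j$, then $\Phi(\omega')>\Phi(\omega)$. If $\omega'_j>\omega_j$, then $G(\omega')-G(\omega)\ge\frac13(2/5)^j$, so $\Delta\ge\frac1{18}(4/25)^j\ge\frac1{18}8^{-j}$. Hence $22\Delta>\frac87\,8^{-j}\ge\Phi(\omega)-\Phi(\omega')$, as required.\eop

In this example (\ref{mr}) fails at some feasible point for every $p\in[-1,0]$. Yet, by Theorem \ref{ineq}, the same constraint admits multipliers almost everywhere for any two $C^1$ criteria. So that theorem cannot be deduced from generic metric regularity.

\medskip

The other examples use Cantor constructions of the kind introduced by Whitney \cite{Whi}, Kaufman \cite{Kau} and Grinberg \cite{Gri}. Fix integers $l\ge1$ and $L\ge2$, and start from $[0,1]^l$. Divide each cube of generation $j-1$ into $L^l$ equal cells. In each cell place concentric closed cubes $Q\subset Q^*$, with sides $1/4$ and $1/2$ of the side of the cell. The cubes $Q$ form the generation $\mathcal Q_j$. Give siblings the labels $i(Q)\in\{0,\dots,L^l-1\}$, increasing from left to right if $l=1$. The points of the limit set $\Gamma$ correspond to the sequences $(\omega_j)$ of labels.

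By rescaling two fixed $C^\infty$ functions with values in $[0,1]$, choose $\chi_Q$ equal to $1$ on $Q$ and supported in $Q^*$, and $\xi_Q$ equal to $1$ on $Q^*$ and supported inside the cell. A series $\sum_j\theta^j\sum_{Q\in\mathcal Q_j}c_Q\chi_Q$ with bounded coefficients belongs to $\Lambda^r$, $r>1$, provided that
\begin{equation}
\theta(4L)^r<1.\label{sm}
\end{equation}
Its derivative then vanishes on $\Gamma$. The same holds with $\xi_Q$. For $M\ge L^l$ put
\[
\beta=\sum_{j\ge1}M^{-j}\sum_{Q\in\mathcal Q_j}i(Q)\chi_Q,\qquad\alpha=\sum_{j\ge1}M^{-j/2}\sum_{Q\in\mathcal Q_j}i(Q)\xi_Q .
\]

\begin{lm}\label{block}
Let $x\in\Gamma$ have labels $(\omega_j)$, so that $\beta(x)=\sum_j\omega_jM^{-j}$.

(i) If $l=1$ and $x'<x$, then $\beta(x')\le\beta(x)$. The inequality is strict if infinitely many $\omega_j$ are nonzero.

(ii) If $M^{1/2}\ge2L^l$, then $\beta(x')-\beta(x)\le4L^l\big((\alpha(x')-\alpha(x))^+\big)^2$ for all $x'\in\R^l$.
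\end{lm}

\pf Let $x'\ne x$, and let $j\ge1$ be the first generation whose cube containing $x$ does not contain $x'$. Earlier generations contribute equally at $x$ and $x'$. Later generations contribute at most $M^{-j}$ to $\beta$, and nothing outside the cubes of $\mathcal Q_j$.

Suppose that $x'$ lies in no $Q^*$ with $Q$ a sibling of label greater than $\omega_j$. Then generations $j,j+1,\dots$ contribute at most $\omega_jM^{-j}$ to $\beta(x')$. This proves (i), and also (ii) in this case.

Otherwise $\beta(x')-\beta(x)\le L^lM^{-j}$, while under the hypothesis of (ii)
\[
\alpha(x')-\alpha(x)\ge M^{-j/2}\Big(1-\frac{L^l-1}{M^{1/2}-1}\Big)\ge\frac12M^{-j/2}.
\]
This proves (ii).\eop

\noindent\textbf{Proof of necessity in Theorem \ref{T2}.} A counterexample remains one after adding unused variables, unused parameters or repeated criteria. So the following three constructions suffice. In each of them $L$ is taken large enough for (\ref{sm}).

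\emph{1. The case $m=1$, $n=k$ and $r<k$.} Take $l=1$, $M=L^k$ and
\[
g(x)=x,\qquad\varphi(x)=-\sum_{i=1}^kL^{i-1}\beta(x_i).
\]
Expansion in base $M$ shows that every $p\in[-1,0]$ equals $\varphi(x)$ for some $x\in\Gamma^k$. For almost every $p$, each $x_i$ has infinitely many nonzero labels. Then $x'<x$ implies $\varphi(x')>p$, by Lemma \ref{block}(i). So $x$ is a weak solution. Since $\varphi'(x)=0$, it has no multipliers.

\emph{2. The case $m=1$, $3\le k<n$ and $r<(n+k-3)/2$.} Choose integers $l_1,l_2\ge1$ with $l_1+l_2=n-k+1$ and $|l_1-l_2|\le1$. Write the points of $\R^n$ as $x=(t,x_1,\dots,x_k)$, where $x_1\in\R^{l_1}$, $x_2\in\R^{l_2}$ and the other entries are real. Put $M=L^{n+k-3}$. Construct $\Gamma_i,\alpha_i,\beta_i$ with $(l_i,L)$ in place of $(l,L)$ for $i=1,2$, and $\Gamma_i,\beta_i$ with $(1,L^2)$ for $i\ge3$.

The numbers $N_i$ of labels have product $M$. Since $l_i\le(n+k-4)/2$, we have $M^{1/2}\ge2N_i$ for $i=1,2$ and $L\ge4$. Put $c_1=1$, $c_i=N_1\cdots N_{i-1}$ and
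\begin{align*}
g(x)&=(t+\alpha_1(x_1),\ t+\alpha_2(x_2),\ x_3,\dots,x_k),\\
\varphi(x)&=4(c_1N_1+c_2N_2)t^2-\sum_{i=1}^kc_i\beta_i(x_i).
\end{align*}
These maps belong to $\Lambda^r$, because $(4L)^r<M^{1/2}$ and $(4L^2)^r<M$ for large $L$.

As before, almost every $p\in[-1,0]$ equals $\varphi(x)$, where $t=0$ and each $x_i\in\Gamma_i$ has infinitely many nonzero labels. Suppose that $g(x')<g(x)$. For $i=1,2$ we have $\alpha_i(x_i')-\alpha_i(x_i)<|t'|$, so Lemma \ref{block}(ii) gives $\beta_i(x_i')-\beta_i(x_i)\le4N_i(t')^2$. For $i\ge3$, part (i) gives $\beta_i(x_i')<\beta_i(x_i)$. Hence $\varphi(x')>p$, and $x$ is a weak solution. It has no multipliers, since $\varphi'(x)=0$ and the range of $g'(x)$ contains $(1,\dots,1)$.

\emph{3. The case $m=2$, $k=1$ and $r<n/2$.} This is Kaufman's construction. Take $l=n$, let $L$ be a square and put $N=L^{n/2}$. Regard the labels as the elements of $\{0,\dots,N-1\}^2$, and set
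\[
h=\sum_{j\ge1}N^{-j}\sum_{Q\in\mathcal Q_j}i(Q)\chi_Q\in\Lambda^r(\R^n,\R^2).
\]
Then $h(\Gamma)=[0,1]^2$. At a point outside $\Gamma$ the sum is finite, and at most one $\chi_Q$ takes a value other than $0$ or $1$. So $h(\R^n\setminus\Gamma)$ lies in countably many segments. For almost every $p\in[0,1]^2$, the feasible set $h^{-1}(p)$ is therefore a single point of $\Gamma$, where $h'=0$. It solves the problem for every nonzero linear objective, without multipliers.\eop

\noindent\textbf{Proof of Theorem \ref{T1}(c).} Following Bates \cite{Ba2}, we repeat the last construction in $\ell^2$, with orthonormal basis $(e_i)$, starting from the closed unit ball. A ball of generation $j-1$, with center $c$ and radius $\rho$, has $4^j$ children $Q$ with centers $c+\rho e_i/2$ and radius $\rho/8$. The concentric balls $Q^*$ of radius $\rho/4$ are disjoint and lie in the parent. Use the labels $\{0,\dots,2^j-1\}^2$, and replace $N^{-j}$ by $2^{-j(j+1)/2}$. The derivative of order $s$ of the $j$th term is $O(2^{j-j(j+1)/2}8^{js})$, so $h\in C^\infty$. The rest of the argument is unchanged.\eop

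The two regularity conditions of \cite{DS} thus lead to the same multiplier rule, outside a null set of parameters, in the range described by Theorems \ref{T1} and \ref{T2}. What remains open is the exact position of the threshold in Theorem \ref{T2}(b), which differs from $(n+k)/2$ by at most two.

\end{document}
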